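# On the complexity of inducing confident association rules with restricted conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deciding whether a database has a long association rule of high confidence is known to be polynomial without nulls and NP-complete with nulls. We ask how this depends on the atomic conditions that rules may use. For every language of conditions over a finite domain, the problem is NP-complete if one value can act as a null, and polynomial otherwise. We attach an exponent $\alpha$ to each language of the second kind. On $m$ tuples and $n$ attributes, time $O(nm+m^{\alpha+1+\varepsilon})$ suffices, and $O(nm+m^{\alpha+\varepsilon})$ suffices if the conditions satisfy a linear spanning property. Under the Strong Exponential Time Hypothesis (SETH), no exponent in $[1,\alpha)$ is possible. For example, with only the conditions $A\neq u$ over three values, the optimal exponent under SETH is $\log 3/\log(3/2)=2.709\ldots$. We also classify the languages over the rationals given by finitely many order templates. Each is polynomial, NP-complete, or solvable in time $m^{O(\log m)}n^{O(1)}$, with an exponent of optimal order under the Exponential Time Hypothesis (ETH).

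## 1 Introduction

Association rules summarize a table by statements that its users can read. What such a statement may say is fixed by a stock of atomic conditions. Basket analysis tests only the presence of an item. Quantitative rules [10] compare attributes with constants. A clinical study may admit only thresholds, as in

$$(age\geq 60),\ (pressure\geq 140)\Rightarrow(risk\geq 3).$$

The *confidence* of this rule is the proportion of patients who satisfy its right side among those who satisfy its left side.

Angiulli, Ianni and Palopoli [1] allow four forms of condition: $A=u$, $A\neq u$, $A\in[l,u]$ and $A\notin[l,u]$. They ask whether some non-trivial rule reaches a given size and a given value of a quality index. Among their four indices, confidence is the only one whose general complexity depends on nulls. The problem is in P without them and NP-complete with them. A null, however, is just a value that no condition accepts, so this is a comparison between two stocks of conditions. Which stocks make confidence tractable? Are nulls the only obstacle?

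To our knowledge this question has not been studied. Wijsen and Meersman [11] prove NP-completeness for quantitative rules under joint support and confidence thresholds. Bessiere, Belaid and Lazaar [2] prove it for confident boolean rules with a given item in the head. Like [1], both papers fix the conditions in advance. Making the language the parameter follows Schaefer's treatment of satisfiability [9].

We show that over a finite domain nulls are the only obstacle. If some value can play the part of a null the problem is NP-complete, and otherwise it is in P. The polynomial side is much wider than the case found in [1], which relies on equality conditions. Under SETH, its complexity is governed by an extremal quantity $\alpha$ of databases that have no rule of confidence 1. This quantity gives the optimal exponent within an additive 1 for every tractable language, and exactly for languages with a spanning property. We compute $\alpha$ for all languages that are closed under negation or contain all disequalities. Over $q$ values it is $\log q/\log\frac{q}{q-1}$ for disequalities and $\log_2(2q-2)$ for thresholds.

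Over unbounded domains nulls are no longer the only obstacle. We prove a trichotomy for languages given by finitely many order templates. All three cases occur among the four forms of [1], used one at a time on databases without nulls. The forms $A=u$ and $A\in[l,u]$ are polynomial. The form $A\neq u$ is NP-complete. The form $A\notin[l,u]$ is quasi-polynomial and, under ETH, not polynomial.

Section 2 contains the definitions and Section 3 the finite dichotomy. Section 4 studies the exponents. Section 5 treats unbounded domains, and Section 6 rules with a prescribed head.

## 2 Preliminaries

We use the notions of [1], with the atomic conditions as a parameter.

**Definition 2.1** A *language* is a family $\Gamma$ of subsets of a domain $D$. A *database* $T$ is a multiset of $m=|T|$ tuples of $D^n$, with attributes $A_1,\dots,A_n$. The set of values occurring in column $j$ is $S_j$. An *atomic condition* has the form $A_j\in C$ with $C\in\Gamma$. It is *trivial* if $S_j\subseteq C$.

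**Definition 2.2** A *rule* $B\Rightarrow H$ consists of two nonempty conjunctions of non-trivial atomic conditions, with no attribute used twice. Its *size* is the number of its atomic conditions. Its *confidence* is $|T_{B\wedge H}|/|T_B|$, where the multiset $T_B$ of tuples satisfying $B$ must be nonempty. The problem $\mathrm{Conf}(\Gamma)$ is: *given $T$, an integer $k$ and a rational $0<s\le1$, does some rule have size at least $k$ and confidence at least $s$?*

A constant column occurs in no rule of positive confidence. We delete such columns and assume $|S_j|\ge2$. When $D$ is finite we call $\Gamma$ *finite*. In that case we identify values that belong to exactly the same members of $\Gamma$, and assume $q=|D|\geq2$.

**Definition 2.3** A *trace* on a finite set $S\subseteq D$ is either $S$ itself or a nonempty set $C\cap S$ with $C\in\Gamma$. It is *proper* if it differs from $S$. It is *prime* if its indicator vector is not a nonnegative linear combination of the indicators of other traces on $S$.

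The *grid* of $T$ is $\Omega=S_1\times\dots\times S_n$. A *box* is a product $X=X_1\times\dots\times X_n$ of traces on these sets. It is *prime* if all its factors are prime.

Boxes represent conjunctions, with $X_j=S_j$ meaning that $A_j$ is not mentioned. For a function $f$ we write $f(X)=\sum_{x\in X}f(x)$. We identify a database with its multiplicity function and call $X$ *occupied* if $T(X)>0$.

**Definition 2.4** A language *has equality* if every singleton of every finite $S\subseteq D$ is a trace on $S$. It is *separating* if, for every ordered pair of distinct values $a,b$, some $C\in\Gamma$ contains $a$ but not $b$.

**Definition 2.5** A database is *lawless* if no rule has confidence 1 in it. A nonnegative function $f$ on a grid is *$\delta$-lawless* if

$$f(\{x\in X: x_j\notin H\})\ \ge\ \delta f(X)$$

for every $j$, every box $X$ with $X_j=S_j$, and every proper trace $H$ on $S_j$.

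A lawless database $T$ is $1/|T|$-lawless. For $X=\Omega$ this holds because $H$ is proper, and for other boxes it holds by definition.

**Remark.** As in [1], there is no support threshold, and triviality refers to the values that occur in the database. Our classification is for these conventions.

### 2.1 Complexity assumptions

SETH [4] states that there is no $c<2$ such that, for every $\kappa$, $\kappa$-SAT on $\nu$ variables is solvable in time $O(c^\nu)$. ETH [4] implies that 3-SAT is not solvable in time $2^{o(\nu)}$.

We use the sparsification lemma [4, 5]. For all $\kappa$ and $\eta>0$ there is $\Delta$ such that a $\kappa$-CNF formula can be rewritten, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ $\kappa$-CNF formulas on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.

Running times refer to a word RAM. They exclude reading $s$ and making one comparison with it. Constants may depend on the language.

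## 3 General complexity results

The first proposition extends the averaging argument of [1, Lemma 3.1].

**Proposition 3.1** *For every rule of positive confidence there is a rule, of at least the same size and confidence, whose head is atomic and whose body is a prime box on the other attributes. If the original head is atomic, it can be kept.*

**Proof.** Moving all but one of the head's conditions to the body does not decrease confidence. Let $X$ be the resulting body and $H$ the head.

A non-prime trace is a positive combination of other traces, which must be proper subsets of it. By induction, every trace is a positive combination of prime traces contained in it. Taking products, the indicator of $X$ is a positive combination of indicators of prime boxes $P\subseteq X$. The confidence of $X\Rightarrow H$ is therefore a weighted average of the confidences of the rules $P\Rightarrow H$ with $P$ occupied. Each such $P$ restricts every attribute that $X$ restricts. □

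The proof also shows that every trace is a union of prime traces.

**Proposition 3.2** *If $\Gamma$ has equality, its prime traces are the singletons. If $\Gamma$ is finite and does not have equality, two distinct prime traces on $D$ intersect.*

**Proof.** The first claim is immediate. Suppose the prime traces on $D$ are disjoint. They partition $D$, and every member of $\Gamma$ is a union of them. Two values in one prime trace would then belong to the same members of $\Gamma$, which we have excluded. So all singletons are traces. □

**Lemma 3.1** *Let $\Gamma$ be separating.*

*(a) If $T$ is not lawless, some rule of size $n$ has confidence 1.*

*(b) If $\Gamma$ is finite and $T$ is lawless, then $m\ge(q/(q-1))^n$. In particular $n\le q\ln m$.*

**Proof.** (a) Take a rule of confidence 1 and a tuple $t$ satisfying its body. For every unused attribute, separation gives a proper trace containing the value of $t$. Add these conditions to the body.

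(b) We restrict the columns one after another, always keeping at least one tuple. The tuples that survive the first $j-1$ restrictions take at least two values in column $j$. Otherwise a proper trace containing their common value would contradict Definition 2.5. Let $b$ be their most frequent value and $a$ another of their values. Restrict column $j$ to a trace containing $a$ but not $b$. This keeps a tuple and removes at least a fraction $1/q$ of the survivors. After $n$ steps, $1\le(1-1/q)^nm$. □

**Theorem 3.1** *Let $\Gamma$ be finite. Then $\mathrm{Conf}(\Gamma)$ is in P if $\Gamma$ is separating, and NP-complete otherwise.*

**Proof.** (*Tractability*) If $n<\max(k,2)$, answer no. Otherwise, if $n>q\ln m$, answer yes, by Lemma 3.1. In the remaining case there are at most $n2^{qn}=m^{O(1)}$ rules with an atomic head, and we test them all.

(*Hardness*) If $\Gamma$ is not separating, there are $a\ne b$ such that every member of $\Gamma$ containing $b$ contains $a$. Some member contains $a$ but not $b$, so the only proper trace on $\{a,b\}$ is $\{a\}$. Thus $b$ acts as a null. The reduction of [1, Theorem 3.4] proves NP-hardness for tables whose entries are 1 and null, with conditions $A=1$. Replace 1 by $a$ and null by $b$.

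(*Membership*) A rule is a certificate. □

## 4 Exponents of the tractable languages

Throughout this section $\Gamma$ is finite and separating, unless a statement says otherwise.

**Definition 4.1** Let $\pi(T)$ be the number of occupied prime boxes of $T$. The *exponent* of $\Gamma$ is

$$\alpha=\alpha(\Gamma)=\sup\left\{\frac{\log\pi(T)}{\log|T|}\ :\ T\text{ is lawless and has at least one column}\right\}.$$

The language is *spanning* if the indicators of $D$ and of the members of $\Gamma$ span $\mathbb R^D$.

Lemma 3.1(b) shows that $\alpha$ is finite. A one-column database with two different tuples shows that $\alpha\geq1$.

**Theorem 4.1** *For every $\varepsilon>0$, $\mathrm{Conf}(\Gamma)$ is solvable in time $O(nm+m^{\alpha+1+\varepsilon})$. If $\Gamma$ is spanning, it is solvable in time $O(nm+m^{\alpha+\varepsilon})$.*

**Proof.** As in Theorem 3.1, we may assume $\max(k,2)\le n\le q\ln m$. We try each head attribute in turn, renumbering it as $A_n$. For $0\le i<n$, let the table $\mathcal M_i$ contain the nonzero counts

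$$T(P_1\times\dots\times P_i\times\{x_{i+1}\}\times\dots\times\{x_n\}),$$

where $P_1,\dots,P_i$ are prime. We compute the tables one coordinate at a time, as in Yates's method [12]. Each entry of $\mathcal M_i$ contributes to $O(1)$ entries of $\mathcal M_{i+1}$, and sorting collects the contributions. The last table gives the confidence of every rule with a prime body and a head on $A_n$. By Proposition 3.1, the best of these rules of size at least $\max(k,2)$ decides the instance.

Every value lies in a prime trace, so the prefix $P_1,\dots,P_i$ of an entry extends to an occupied prime box. Its suffix comes from a tuple. Hence $|\mathcal M_i|\le m\,\pi(T)$.

If $\Gamma$ is spanning, the incidence matrix of values and prime traces on $S_j$ has rank $|S_j|$. A nonzero term of a nonzero maximal minor gives an injection that assigns to each value a prime trace containing it. Applying these injections to the suffix maps $\mathcal M_i$ injectively to the occupied prime boxes. Hence $|\mathcal M_i|\le\pi(T)$.

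Fix a rational $\alpha'$ with $\alpha<\alpha'<\alpha+\varepsilon$. Stop and answer yes if a table exceeds $m^{\alpha'+1}$ entries, or $m^{\alpha'}$ entries in the spanning case. This is correct because then $\pi(T)>m^\alpha$, so $T$ is not lawless and Lemma 3.1(a) applies. All other factors in the running time are polylogarithmic in $m$. □

The lower bound must encode a formula in the choice of a body while keeping every unintended head below the threshold. The next lemma does this by slightly perturbing a lawless database.

**Lemma 4.1** *Let $\Gamma$ be any language with two values $+,-$ such that $\{+\}$ is a trace on $\{+,-\}$. Let $W$ be a database with grid $\Omega$. Let $F:\Omega\to\mathbb Z$ and an integer $K\ge3$ satisfy $|F(x)|\le KW(x)/2$ for all $x$. Add an attribute $Z$ and put*

$$T(x,+)=KW(x)+F(x),\qquad T(x,-)=W(x),\qquad s=\frac K{K+1}.$$

*Then $|T|\le2K|W|$, and the following are equivalent:*

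1. *some rule with head $Z=+$ has confidence at least $s$ in $T$;*
2. *some box $X\neq\Omega$ has $W(X)>0$ and $F(X)\ge0$;*
3. *some prime box $X\ne\Omega$ has these properties.*

*If $W$ is $\delta$-lawless and $K\ge3/\delta$, they are also equivalent to the existence of any rule of confidence at least $s$ in $T$.*

**Proof.** The size bound is immediate. The rule $X\Rightarrow(Z=+)$ has $KW(X)+F(X)$ confirming tuples and $W(X)$ violating tuples. This gives the equivalence of 1 and 2. Proposition 3.1 gives their equivalence with 3.

For the last claim it suffices to exclude the other atomic heads. The head $Z=-$ has confidence at most $1/(K/2+1)<s$. Consider a head on another attribute. Whichever condition the body places on $Z$, if any, it leaves each $x$ with a weight between $cW(x)$ and $3cW(x)$, for some $c>0$ independent of $x$. The violating fraction is therefore at least $\delta/3\ge1/K>1-s$. □

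**Lemma 4.2** *For any language and any prime box $P$ of a grid, there is an integer function $\varphi_P$ on the grid with $\varphi_P(P)=0$ and $\varphi_P(X)\ge1$ for every other box $X$.*

**Proof.** First take one coordinate. By Farkas' lemma, some rational function $y$ has $y(P)<0$ and $y(X)\ge0$ for all other traces $X$. Add the positive constant $-y(P)/|P|$ to $y$ and clear denominators.

In general put $\varphi_P(x)=\sum_j\varphi_{P_j}(x_j)$. Then $\varphi_P(X)=\sum_j\varphi_{P_j}(X_j)\prod_{i\ne j}|X_i|$, which has the required values. □

Products of these functions express disjunctions of equations. Accordingly, a *$d$-formula* is a conjunction of clauses over variables with values in $\{1,\dots,d\}$, each clause being a disjunction of equations $y=a$ on distinct variables. Its *width* is the largest number of equations in a clause. We need that such formulas admit no exponential saving over exhaustive search. The block encoding below is in the spirit of the hitting set reductions of [3, 6].

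**Lemma 4.3** *Assume SETH, and let $d\ge2$ and $1\le\rho<d$. There is $w$ such that satisfiability of $d$-formulas of width at most $w$ on $N$ variables cannot be decided in time $\rho^NN^{O(1)}$.*

**Proof.** For a constant $\ell$, put $L=d\ell$. For $1\le a<d$, put

$$c_a=\binom{(d-a+1)\ell}{\ell},\qquad b_a=\left\lfloor\log_2\frac{c_a}{2L}\right\rfloor,\qquad b=\sum_{a<d}b_a .$$

Since $\prod_ac_a=L!/(\ell!)^d$, we have $b=L\log_2d-O(\log L)$. Fix $\ell$ so large that all $b_a$ are positive and $\rho^{L/b}<2$.

There is a map $g_a$ from the $\ell$-subsets of $\{1,\dots,L\}$ to $\{0,1\}^{b_a}$ that is onto even when restricted to the subsets of any one set of size $(d-a+1)\ell$. Indeed, a random map fails with probability at most

$$2^L2^{b_a}(1-2^{-b_a})^{c_a}\le 2^{2L}e^{-2L}<1.$$

Choosing $Y_1,Y_2,\dots$ in turn, we can write every $b$-bit string as $g_1(Y_1)\cdots g_{d-1}(Y_{d-1})$ for a partition $(Y_1,\dots,Y_d)$ of $\{1,\dots,L\}$ into $\ell$-sets.

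Take a $\kappa$-CNF formula on $\nu$ variables, each occurring in at most $\Delta$ clauses and at most once per clause. Greedily colour the variables with $\kappa\Delta$ colours so that variables sharing a clause have different colours. Cut the colour classes into at most $\nu/b+\kappa\Delta$ groups of size at most $b$.

Represent each group by $d$-valued variables $y_1,\dots,y_L$, and let $Y_a=\{j:y_j=a\}$. For every $a$ and every $J$ of size $L-\ell+1$, include the clause $\bigvee_{j\in J}(y_j=a)$. These clauses say that every $Y_a$ has size at least $\ell$, hence exactly $\ell$. The maps $g_a$ then decode truth values for the group, and all assignments to the group can occur.

The literals of a boolean clause belong to different groups. The $i$th literal is determined by one set $Y^{(i)}_{a_i}$ of its group. For every sequence of $\ell$-sets $(Z_i)$ that would make all these literals false, include

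$$\bigvee_i\ \bigvee_{j\notin Z_i}\ (y^{(i)}_j=a_i).$$

This clause has distinct variables and says that $Y^{(i)}_{a_i}\ne Z_i$ for some $i$.

The resulting $d$-formula is equisatisfiable with the boolean one. It has width at most $\kappa L$ and at most $L\nu/b+O(1)$ variables. If the lemma failed, sparsification would solve $\kappa$-SAT in time $(2^\eta\rho^{L/b})^\nu\nu^{O(1)}$ for all $\kappa$ and $\eta>0$. This contradicts SETH. □

We now use the occupied prime boxes of one small database as the values of a variable.

**Lemma 4.4** *Let $\Gamma$ be any finite language. Fix $w$, a grid $\Omega_0$, and a function $T_0:\Omega_0\to\mathbb N$ of total weight $m_0$. Let $P^1,\dots,P^d$ be all the prime boxes of positive weight, and assume $d\ge2$.*

*Given a $d$-formula of width at most $w$, with $M$ distinct clauses and $N$ variables that all occur, one can compute in time $m_0^NN^{O(1)}$ a database $W$ with grid $\Omega_0^N$ and an integer function $F$ such that:*

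*(a) $|W|=O(Mm_0^N)$, and $|F(x)|\le O(M)\,W(x)$ for all $x$;*

*(b) the prime boxes $X$ with $W(X)>0$ and $F(X)\ge0$ are exactly the boxes $P^{a_1}\times\dots\times P^{a_N}$ for which $(a_1,\dots,a_N)$ satisfies the formula;*

*(c) if $T_0$ is a lawless database with grid $\Omega_0$, then $W$ is $1/m_0$-lawless.*

**Proof.** Let $G=|\Omega_0|$, and let $V_c$ index the variables of clause $c$. For $x=(x_1,\dots,x_N)\in\Omega_0^N$ define

$$W_0(x)=\prod_iT_0(x_i),\qquad W_c(x)=\prod_{i\notin V_c}T_0(x_i),\qquad \Phi_c(x)=W_c(x)\prod_{(y_i=a)\in c}\varphi_{P^a}(x_i),$$

$$W=W_0+\sum_cW_c,\qquad F=MG^w\,W_0-\sum_cW_c-M(Gm_0)^w\sum_c\Phi_c .$$

Every variable occurs in a clause, so $W$ has grid $\Omega_0^N$. The time bound and (a) follow because $G$, $w$, $m_0$ and the functions $\varphi_{P^a}$ are fixed.

(b) Let $X=X_1\times\dots\times X_N$ be prime. By Lemma 4.2,

$$\Phi_c(X)=\prod_{i\notin V_c}T_0(X_i)\prod_{(y_i=a)\in c}\varphi_{P^a}(X_i)\ \ge0.$$

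If $W_0(X)=0$ and $W(X)>0$, then $F(X)\le-\sum_cW_c(X)<0$.

If $W_0(X)>0$, then $X_i=P^{a_i}$ for some assignment $(a_1,\dots,a_N)$, and $0<W_c(X)\le G^wW_0(X)$ for every $c$. When the assignment is satisfying, all $\Phi_c(X)$ vanish and $F(X)\ge0$. When it falsifies $c$, we have $\Phi_c(X)\ge m_0^{-w}W_0(X)$, and so $F(X)<0$.

(c) The function $T_0$ is $1/m_0$-lawless. So is the constant function 1 on $\Omega_0$, since each column has at most $m_0$ values. The inequality of Definition 2.5 is preserved by products over disjoint sets of columns and by sums. □

**Theorem 4.2** *Assume SETH, and let $1\le\gamma<\alpha(\Gamma)$. Then $\mathrm{Conf}(\Gamma)$ cannot be solved in time $m^\gamma n^{O(1)}$, even for $k=2$.*

**Proof.** Choose a lawless $T_0$ with $m_0$ tuples and $d=\pi(T_0)>m_0^\gamma$. Take a $d$-formula of bounded width on $N$ variables and apply Lemma 4.4. At most one assignment corresponds to the whole grid, and we test that assignment directly.

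Apply Lemma 4.1 with $\delta=1/m_0$ and a suitable $K=O(M)$. The resulting instance has $O(N)$ attributes and $m_0^NN^{O(1)}$ tuples. It is a YES instance if and only if one of the other assignments is satisfying. The supposed algorithm would thus decide the formula in time $(m_0^\gamma)^NN^{O(1)}$, contrary to Lemma 4.3. □

It remains to evaluate $\alpha$. For $S\subseteq D$ with $|S|\ge2$, let $e(S)$ be the number of prime traces on $S$. Let

$$\tau(S)=\min\{\mu(S)\ :\ \mu:S\to\mathbb R_{\ge0},\ \mu(X)\ge1\text{ for every trace }X\text{ on }S\}.$$

By separation no value lies in every trace, so $\tau(S)>1$.

**Theorem 4.3** *We have*

$$\alpha(\Gamma)\ \ge\ \max_{S\subseteq D,\ |S|\ge2}\frac{\log e(S)}{\log\tau(S)} .$$

*Equality holds if $\Gamma$ is closed under complement, or if it contains $D\setminus\{u\}$ for every $u\in D$.*

**Proof.** ($\ge$) We use the standard random rounding of fractional covers in a product (compare [7]). Fix $S$ and an optimal $\mu$, and write $\tau=\tau(S)$. Sample $\lceil qn\tau^n\rceil$ points of $S^n$ independently from $(\mu/\tau)^n$. A given box is missed with probability at most $\exp(-qn)$, and there are at most $2^{qn}$ boxes. So some sample meets every box.

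Let $T$ consist of the points of $S^n$ that differ from a sampled point in at most one coordinate. Every box with $X_j=S$ contains tuples with all values of $S$ in column $j$, so $T$ is lawless. Moreover $\pi(T)=e(S)^n$ and $|T|=O(n^2\tau^n)$. Let $n$ tend to infinity.

($\le$) Under either hypothesis, for every proper trace $C$ on $S$ there is a proper trace $H\supseteq S\setminus C$. Let $T$ be lawless. If $X$ is occupied and $X_j=S_j$, some tuple of $X$ has its $j$th value outside $H$, and hence in $C$. By induction on the number of restricted columns, every box is occupied. Thus $\pi(T)=\prod_je(S_j)$.

By the definition of $\tau$, any nonnegative weighting of $S$ gives some trace at most a fraction $1/\tau(S)$ of the total weight. Restrict the columns in turn to such traces, weighting values by the surviving tuples. The final box is occupied, so $m\ge\prod_j\tau(S_j)$. Hence $\log\pi(T)/\log m$ is at most the largest ratio $\log e(S_j)/\log\tau(S_j)$. □

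**Corollary 4.1** *(a) $\alpha(\Gamma)=1$ if and only if $\Gamma$ has equality.*

*(b) For the conditions $A\ne u$ over $q$ values, $\alpha=\log q/\log\frac q{q-1}$.*

*(c) For the conditions $A\notin[l,u]$ over $q$ ordered values, $\alpha=\log_2(2q-2)$. The same holds for the language consisting of $A\le u$ and $A\ge u$.*

*The languages in (b) and (c) are spanning, so under SETH these are their optimal exponents.*

**Proof.** (a) With equality, $\pi(T)\le m$. Without it, two prime traces on $D$ intersect by Proposition 3.2. Then $e(D)-1$ values suffice to meet all traces, so $\tau(D)<e(D)$ and $\alpha>1$.

(b) On $p$ values the prime traces are the $p$ complements of singletons, and $\tau=p/(p-1)$. The ratio increases with $p$.

(c) On $p$ values the prime traces are the $2p-2$ proper initial and final segments. The two extreme values are singleton traces and together meet all traces, so $\tau=2$.

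In (b) and (c), every singleton is a member of $\Gamma$ or the difference of two nested sets from $\Gamma\cup\{D\}$. This proves the spanning property. □

## 5 Unbounded domains

In [1] the number of values may grow with the input. We cover this setting by languages over $\mathbb Q$ that refer only to its order.

**Definition 5.1** A *template* is a nonempty proper subset of $\mathbb Q$ that is a finite union of points and intervals with rational or infinite endpoints. Its complement splits into maximal intervals. Those consisting of one point are *holes*, and the others are *gaps*. A *template language* consists of the images of a finite nonempty set of templates under all increasing bijections of $\mathbb Q$.

For instance, $A\in[l,u]$ has two gaps, $A\le u$ has one gap, and $A\ne u$ has only a hole.

An increasing map between finite sets of rationals extends to an increasing bijection of $\mathbb Q$. So the proper traces on $S$ are the nonempty proper subsets that are preimages of a template under a strictly increasing map $S\to\mathbb Q$. There are $|S|^{O(1)}$ of them, and they can be listed in polynomial time. In particular, $\mathrm{Conf}(\Gamma)$ is in NP.

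Both lower bounds of this section use the following construction.

**Lemma 5.1** *Let $\Gamma$ be a template language. Suppose we are given:*

- *a 3-CNF formula with $M\geq 1$ clauses, whose variables are split into $N$ groups;*
- *a finite set $S$ and a set $\Lambda\subseteq S^N$ meeting every box of $S^N$;*
- *for each group, distinct proper traces on $S$ encoding its truth assignments;*
- *for each clause $c$ and each group $i$ occurring in $c$, an integer function $\psi_{c,i}$ on $S$, bounded in absolute value by $|S|$.*

*Suppose that $\psi_{c,i}(X)\ge0$ for every trace $X$, with equality exactly when $X$ encodes an assignment to group $i$ that makes a literal of $c$ true. Then an instance of $\mathrm{Conf}(\Gamma)$ equivalent to the satisfiability of the formula can be computed in time polynomial in these data.*

**Proof.** Let $W$ contain one copy of each point of $S^N$ that differs from a point of $\Lambda$ in at most three coordinates. Every box is occupied. A box with $X_j=S$ contains tuples with all values in column $j$, so $W$ is lawless.

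Let $V_c$ be the set of groups occurring in $c$. Put $\Phi_c(x)=\prod_{i\in V_c}\psi_{c,i}(x_i)$ if $x$ agrees outside $V_c$ with some point of $\Lambda$, and $\Phi_c(x)=0$ otherwise. For a box $X$, the number $\Phi_c(X)$ is a positive multiple of $\prod_{i\in V_c}\psi_{c,i}(X_i)$.

Let $F=-\sum_c\Phi_c$. Then $F(X)\ge0$ if and only if every clause is satisfied by an assignment encoded by a factor of $X$. Such a box exists exactly when the formula is satisfiable, and it differs from the whole grid. Apply Lemma 4.1 with $K=2M|S|^3+3|W|$, and take $k=2$. □

**Theorem 5.1** *Let $\Gamma$ be a template language.*

1. *If some template has at least two gaps, $\mathrm{Conf}(\Gamma)$ is in P.*
2. *If the largest number of gaps in a template is one and $\Gamma$ is separating, $\mathrm{Conf}(\Gamma)$ is solvable in time $m^{O(\log m)}n^{O(1)}$. Under ETH it is not solvable in time $m^{o(\log m)}n^{O(1)}$.*
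3. *In all other cases $\mathrm{Conf}(\Gamma)$ is NP-complete.*

**Proof.** Let $r$ be the largest number of holes in a template.

(*Case 1*) A point of the template lies between the two gaps, so $\Gamma$ has equality. By Propositions 3.1 and 3.2, it suffices to try at most $m$ bodies for each atomic head. This is the argument of [1].

(*Case 2, algorithm*) Reversing the order if necessary, assume that some template has a point to the left of its gap. That template contains a left ray, so all nonempty initial segments are traces.

Repeat the proof of Lemma 3.1(b), now taking $b$ to be the least surviving value. If at most half of the survivors have value $b$, restrict to the initial segment ending at $b$. Otherwise use separation to exclude $b$ and keep another surviving value. Each step at least halves the number of survivors, so a lawless database has $n\le\log_2m$. By Lemma 3.1(a), only instances with $n\le\log_2m$ need a search. They have $m^{O(\log m)}$ rules.

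(*Case 2, hardness*) Among templates with a point to the left of their gap, let $h$ be the largest number of holes on that side. Take a 3-CNF formula, padded to $N^2$ variables, and split these into $N$ groups of $N$. This is the usual grouping for quasi-polynomial problems (compare [8]). Put $S=\{1,\dots,p\}$ with $p=h+2^N+r+1$. Let $O$ consist of the lowest $h$ and the highest $r+1$ values.

We claim that the traces disjoint from $O$ are exactly the intervals

$$[h+1,u],\qquad h<u\le h+2^N.$$

A template attaining $h$ produces all of them. Conversely, let $X$ be a trace disjoint from $O$. The highest $r+1$ values cannot all map to holes, so one maps into a gap. Hence $X$ maps to the left of this gap. Every value below $\max X$ that is missing from $X$ must then map to a hole on that side. The lowest $h$ values use up these holes, which proves the claim.

Let these $2^N$ intervals encode the assignments to a group. Given $c$ and $i$, let $U$ be the set of endpoints $u$ whose assignment makes no literal of $c$ true. Define

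$$\psi_{c,i}(x)=\begin{cases}p&x\in O,\\ \mathbf 1_U(x)-\mathbf 1_U(x-1)&x\notin O.\end{cases}$$

On $[h+1,u]$ the sum telescopes to $\mathbf 1_U(u)$. On every other trace it is at least $p-2^N>0$.

Let $E$ consist of the lowest $r+1$ and the highest $r+1$ values of $S$. For any element of a trace, on at least one of its two sides the trace omits at most $r$ values. So $E$ meets every trace, and $\Lambda=E^N$ meets every box.

Lemma 5.1 now produces an instance in time $2^{O(N)}$. An algorithm with running time $m^{o(\log m)}n^{O(1)}$ would decide the formula in time $2^{o(N^2)}$, contradicting ETH.

(*Case 3*) Templates are nonempty and proper, so any two rationals are distinguished by a member of $\Gamma$. If $\Gamma$ is not separating, the hardness proof of Theorem 3.1 therefore applies.

Otherwise no template has a gap. Then $r\ge1$, and the traces are the nonempty sets that omit at most $r$ values. Take a 3-CNF formula on $N$ variables without tautological clauses, and make each variable a group. Let $|S|=r(N+2)+1$, and choose disjoint $r$-sets $R_0,R_1\subseteq S$. Encode the truth value $b$ by $S\setminus R_b$.

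If value $b$ of variable $i$ satisfies $c$, let $\psi_{c,i}$ be the indicator of $R_b$. Its sum vanishes only on the trace $S\setminus R_b$. The factors of a box omit at most $rN<|S|$ values in total, so the set $\Lambda$ of constant tuples meets every box. Lemma 5.1 gives a polynomial reduction. □

Adding conditions can therefore make the problem easier. The forms $A\le u$ and $A\ne u$ are each NP-complete alone, while together they fall under Case 2.

## 6 Further complexity results

Lemma 3.1 depends on the freedom to choose the head. For classification rules the head is prescribed, and the boundary of tractability moves. Let $\mathrm{Conf}_H(\Gamma)$ be the variant in which an atomic head is part of the input. For a finite language, let $\beta$ be the largest number of prime traces on one set $S\subseteq D$ that contain a common value.

**Theorem 6.1** *Let $\Gamma$ be any finite language. Then $\mathrm{Conf}_H(\Gamma)$ is solvable in time $\beta^n(nm)^{O(1)}$. If $\Gamma$ has equality, $\beta=1$. Otherwise $\beta\ge2$, the problem is NP-complete, and under SETH it is not solvable in time $\rho^n(nm)^{O(1)}$ for any $1\le\rho<\beta$.*

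**Proof.** The claims about the value of $\beta$ follow from Proposition 3.2.

(*Algorithm*) Each tuple lies in at most $\beta^n$ prime bodies. By Proposition 3.1, it suffices to test these.

(*Hardness*) Choose $S$ and a value $v\in S$ attaining $\beta$. Apply Lemma 4.4 with $\Omega_0=S$ and with $T_0$ the indicator of $v$, so that $m_0=1$ and $d=\beta$. Test directly the assignment corresponding to the whole grid, if there is one. Then apply the first part of Lemma 4.1, prescribing the head $Z=+$.

This is a polynomial reduction from $\beta$-formulas of any fixed width on $N$ variables to instances with $N+1$ attributes. Lemma 4.3 gives the SETH bound. A boolean 3-CNF formula can be read as an equisatisfiable $\beta$-formula that mentions only two values, which gives NP-hardness.

(*Membership*) A body is a certificate. □

For boolean databases $\beta=2$, and the NP-completeness in this case is due to [2].

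## 7 Conclusions

Over a finite domain, the confidence problem is NP-complete when the language can simulate a null and polynomial otherwise. Over the rationals, hardness also arises without nulls, and an intermediate case appears. Figure 1 collects the results.

Two questions about exponents remain open. For separating languages that are not spanning, our upper and lower bounds differ by 1 in the exponent. We also have no formula for $\alpha$ that covers all separating languages.

| Domain | Language | Complexity | Reference |
|---|---|---|---|
| finite | not separating | NP-complete | Th. 3.1 |
| finite | separating | P; exponent in $[\alpha,\alpha+1]$ under SETH | Th. 3.1, 4.1, 4.2 |
| finite | separating and spanning | exponent $\alpha$ under SETH | Th. 4.1, 4.2 |
| $q$ values | $A\ne u$ | $\alpha=\log q/\log\frac q{q-1}$ | Cor. 4.1 |
| $q$ values | $A\notin[l,u]$, or both thresholds | $\alpha=\log_2(2q-2)$ | Cor. 4.1 |
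| $\mathbb Q$ | a template with two or more gaps | P | Th. 5.1 |
| $\mathbb Q$ | separating, largest number of gaps one | $m^{\Theta(\log m)}n^{O(1)}$ under ETH | Th. 5.1 |
| $\mathbb Q$ | other template languages | NP-complete | Th. 5.1 |
| finite, head given | with equality | P | Th. 6.1 |
| finite, head given | without equality | NP-complete; optimal base $\beta$ under SETH | Th. 6.1 |

Figure 1: The confidence problem by language of conditions.
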